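\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf On the saturation of semiiterative methods\\ and the arithmetic of singular values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study semiiterative methods for compact linear ill-posed problems whose solution is smoother
than the theorems on order optimality allow. In this range the error depends on arithmetic
properties of the singular values $\sigma_j$. If the weight function of the method is positive
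almost everywhere, the classical saturation bounds for the discrepancy principle and for optimal
stopping improve from $O$ to $o$, for every operator and all but countably many of its scalings.
For the $\nu$-methods we characterize the operators with this property, show that the classical
exponents are sharp for almost every scaling, and find the exact order of the error for randomly
placed singular values of power type. In particular, the Chebyshev method with the discrepancy
principle is a regularization method if and only if no finite integer combination of the angles
$\arcsin\sigma_j$ is an odd multiple of $\pi/2$.
\end{abstract}

\section{Introduction}

Saturation is one of the classical topics of regularization theory. For Tikhonov regularization
of a compact operator of infinite rank, C.~W. Groetsch \cite{Gro} showed that the error bound
$O(\delta^{2/3})$ cannot be replaced by $o(\delta^{2/3})$, however smooth the solution is, and that
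with the discrepancy principle the barrier is $\delta^{1/2}$. Such theorems were extended to
large classes of filters by P. Math\'e \cite{Ma04,Ma06} and by T. Herdman, R.~D. Spies and
K.~G. Temperini \cite{HST}. A recent version for nonlinear problems is due to Q. Jin \cite{Jin}.

For a semiiterative method of qualification $\mu_0$, such as a $\nu$-method of H. Brakhage
\cite{Bra}, the upper bounds look the same (see \cite{Ha} and \cite[Chapter 6]{EHN}). The method is
order optimal for solutions of smoothness $\mu\le\mu_0$ if it is stopped suitably, and for
$\mu\le\mu_0-1$ if it is stopped by the discrepancy principle. For the $\nu$-methods, M. Hanke and
H.~W. Engl \cite{HE} constructed an a posteriori rule that covers the larger range. For smoother
solutions this theory gives the bounds
\begin{equation}\label{classical}
O\big(\delta^{1-\frac1{\mu_0}}\big)\ \text{ for the discrepancy principle},\qquad
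O\big(\delta^{\frac{\mu_0}{\mu_0+1}}\big)\ \text{ for optimal stopping}.
\end{equation}
W. Erb and E.~V. Semenova \cite{ES} combined semiiterative methods with an adaptive hyperbolic
cross discretization of operators from a smoothness class ${\cal H}^r$. Their theorem on the
discrepancy principle also ends at $\mu=\mu_0-1$. Moreover, it leaves out one of their examples,
the Chebyshev method of A.~S. Nemirovskii and B.~T. Polyak \cite{NP}, for which $\mu_0=1$. This
suggests the following question: \emph{what is the true error of these methods beyond the range of
order optimality, for a given compact operator?}

The rates \eqref{classical} are commonly regarded as the answer. However, the saturation theorems
for linear filters quoted above rest on a lower bound for the residual function at each point of
the spectrum, and residual polynomials have zeros. The resulting oscillation of the discrepancy
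was observed numerically by S. Kindermann \cite{Kin}. For a compact operator and a smooth solution,
finitely many singular values carry almost all of the residual. A stopping rule needs only one
index at which all of them lie close to zeros of the residual polynomial, and the existence of such
an index is a question of Diophantine approximation. To our knowledge this connection has not been
studied. It leads to the following results.

\begin{itemize}
\item For every semiiterative method whose weight is positive almost everywhere, and every compact
$A$ of infinite rank, both bounds \eqref{classical} hold with $o$ in place of $O$ for all but
countably many of the operators $\omega A$ (Theorem \ref{thm-general}). Thus the analogues of the
theorems of Groetsch are false.
\item For the $\nu$-methods, the bounds \eqref{classical} are sharp precisely when the singular
values satisfy a certain integer relation (Theorem \ref{thm-resonance}). The same condition decides
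whether the Chebyshev method with the discrepancy principle converges (Corollary \ref{cor-cheb}).
For almost every $\omega$ the exponents in \eqref{classical} cannot be increased
(Theorem \ref{thm-scaling}).
\item Let $\sigma_j=(j+\zeta_j)^{-r}$ with independent $\zeta_j$, uniformly distributed in $[0,1)$.
Then for $\mu>\mu_0-1$ the worst-case error of a $\nu$-method with the discrepancy principle has
almost surely the exact order
$$
\delta^{1-\frac1{\mu_0}}\Big(\ln\frac1\delta\Big)^{-\frac{r(\mu+1-\mu_0)}{\mu_0}}
$$
(Theorem \ref{thm-random}). This order improves with $\mu$ without ever saturating.
\item For rational $\nu$, special spectra gain a power of $\delta$. For some of them the
discrepancy principle is order optimal up to $\mu=\mu_0$ (Theorem \ref{thm-best}).
\end{itemize}

Sections \ref{sec-poly} and \ref{sec-error} collect the properties of residual polynomials that we
need and relate the error to the smallest residual. The theorems above are proved in Section
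\ref{sec-main}. There we also transfer the error estimates for the discrepancy principle to the
adaptive algorithm of \cite{ES}, for $\nu\ge\frac12$, $\|A\|<1$ and a small control parameter
(Theorem \ref{thm-discrete}). The last section treats examples, among them the test equation
of \cite{ES}.

\subsection{Preliminaries}

Let $X$ be a real Hilbert space and $A:X\to X$ a compact linear operator of infinite rank with
$\|A\|\le1$. We look for the minimal norm solution $x^\dag$ of $Ax=f$ from data $f_\delta$ with
$\|f-f_\delta\|\le\delta$. Smoothness is measured by the sets
$$
M_{\mu,\rho}(A)=\{|A|^\mu v:\ \|v\|\le\rho\},\qquad |A|=(A^*A)^{1/2},
$$
where always $\mu>0$ and $\rho>0$. A method is called order optimal on this set if its error is
$O(\delta^{\mu/(\mu+1)})$.

We write $\sigma_1>\sigma_2>\dots$ for the \emph{distinct} positive singular values of $A$.
Multiplicities play no role. For each $j$ we fix unit vectors with $Av_j=\sigma_ju_j$ and
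$A^*u_j=\sigma_jv_j$, and we put
$$
a(\sigma)=\tfrac2\pi\arccos\sigma,\qquad a_j=a(\sigma_j).
$$
The distance from $y\in\Rr$ to $\Zz$ is denoted by $\di{y}$, so that
\begin{equation}\label{cosdist}
2\di{y-\tfrac12}\le|\cos\pi y|\le\pi\di{y-\tfrac12}.
\end{equation}
A number is called dyadic if it is one of $1,2,4,\dots$. The symbols $\lesssim$, $\gtrsim$, $\asymp$
refer to small $\delta$, or to large iteration numbers $k$ and $L$. Their constants may depend on
the operator, the method and the fixed parameters, but not on $\delta$, $k$ or $L$.

\section{Residual polynomials of semiiterative methods}\label{sec-poly}

Let $p_k$ be the monic orthogonal polynomials of a weight function on $[-1,1]$. They satisfy
$p_k(1)>0$ and
\begin{equation}\label{recursion}
p_{k+1}(x)=(x-\alpha_k)p_k(x)-\beta_kp_{k-1}(x),\qquad\beta_k>0 .
\end{equation}
The associated semiiterative method is given by
$$
x_k^\delta=g_k(A^*A)A^*f_\delta,\qquad
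r_k(\lambda)=1-\lambda g_k(\lambda)=\frac{p_k(1-2\lambda)}{p_k(1)},\qquad k\ge1 .
$$
Throughout we assume that it has qualification $\mu_0>0$, in the sense that
\begin{equation}\label{qual}
|r_k(\lambda)|\le\kappa_0,\qquad \lambda^{\mu_0/2}|r_k(\lambda)|\le\kappa k^{-\mu_0}
\qquad(\lambda\in[0,1],\ k\ge1).
\end{equation}
The Markov inequality then gives (see \cite[Lemma 1]{ES})
\begin{equation}\label{gbound}
|g_k(\lambda)|\le2\kappa_0k^2,\qquad\sqrt\lambda\,|g_k(\lambda)|\le2\kappa_0k
\qquad(\lambda\in[0,1]).
\end{equation}
In Theorem \ref{thm-general} we assume in addition that
\begin{equation}\label{nevai}
\alpha_k\to0,\qquad\beta_k\to\tfrac14 .
\end{equation}
By the theorem of E.~A. Rakhmanov \cite{Rak,MNT}, this holds for every weight that is positive almost
everywhere on $[-1,1]$. It is not affected by changing finitely many coefficients, as in the
co-dilated methods of \cite{Erb}.

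\medskip
{\bf Example 1:} The $\nu$-method, $\nu>0$, has the residual polynomials
$r_k(\sin^2\theta)=C_{2k}^{(2\nu)}(\cos\theta)/C_{2k}^{(2\nu)}(1)$, where $C_n^{(2\nu)}$ is the
Gegenbauer polynomial. Here $\kappa_0=1$ and $\mu_0=2\nu$ (see \cite{Bra,Ha}). The asymptotic formula
\cite[Theorem 8.21.13]{Sze}, with both Jacobi parameters equal to $2\nu-\frac12$, states that
$$
r_k(\sin^2\theta)=b_k(k\sin\theta)^{-2\nu}
\Big[\cos\big(2(k+\nu)\theta-\nu\pi\big)+O\Big(\frac1{k\sin\theta}\Big)\Big]
$$
uniformly for $1/k\le\theta\le\pi/2$, where $b_k\asymp1$ does not depend on $\theta$.
Substituting $\theta=\frac\pi2(1-a(\sigma))$, we obtain
\begin{equation}\label{asymp}
r_k(\sigma^2)=(-1)^kb_k(k\sigma)^{-\mu_0}
\Big[\cos\big(\pi(k+\nu)a(\sigma)\big)+O\Big(\frac1{k\sigma}\Big)\Big],\qquad\frac1k\le\sigma\le1 .
\end{equation}

{\bf Example 2:} The Chebyshev method is the case $\nu=\frac12$. Here
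$r_k(\sin^2\theta)=\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta}$, so \eqref{asymp} holds without a
remainder.

\medskip
The next lemma is needed only for the discretized method. Its proof is the usual stability
argument for the Chebyshev recursion.

\begin{lemma}\label{lem-lip}
Let $r_k$ belong to a $\nu$-method, and let $G,G'$ be self-adjoint operators with
$0\le G,G'\le I$ and $\|G\|<1$. Then
$$
\|r_k(G')-r_k(G)\|\le2k^2\|G'-G\|,\qquad
\|(r_k(G')-r_k(G))G^{1/2}\|\le\frac{2k\,\|G'-G\|}{\sqrt{1-\|G\|}} .
$$
\end{lemma}

{\bf Proof.}
Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kind. By
\cite[(4.9.19)]{Sze}, $r_k(\lambda)$ is a convex combination of the $T_l(1-2\lambda)$, $0\le l\le k$.
It therefore suffices to estimate $D_l=T_l(Z)-T_l(Y)$, where $Y=I-2G$ and $Z=I-2G'$. We have $D_0=0$,
$D_1=Z-Y$ and $D_{l+1}=2D_lY-D_{l-1}+2T_l(Z)(Z-Y)$. Hence
$$
D_l=(Z-Y)U_{l-1}(Y)+2\sum_{i=1}^{l-1}T_i(Z)(Z-Y)U_{l-1-i}(Y).
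$$
Here $\|T_i(Z)\|\le1$. The first bound follows from $\|U_m(Y)\|\le m+1$, and the second from
$\sqrt\lambda\,|U_m(1-2\lambda)|\le\frac12(1-\lambda)^{-1/2}$. \qed

\section{Error bounds in terms of the smallest residual}\label{sec-error}

Fix $\tau>\kappa_0$. The discrepancy principle selects the index
$$
K=\min\{k\ge1:\ \|Ax_k^\delta-f_\delta\|\le\tau\delta\}.
$$
Let $d_k=\|Ar_k(A^*A)x^\dag\|$ be the residual for exact data. Since
$f_\delta-Ax_k^\delta=r_k(AA^*)f_\delta$, the bounds \eqref{qual} and \eqref{gbound} give
\begin{equation}\label{basic}
\big|\,\|Ax_k^\delta-f_\delta\|-d_k\big|\le\kappa_0\delta,\qquad
\|x^\dag-x_k^\delta\|\le\|r_k(A^*A)x^\dag\|+2\kappa_0k\delta .
\end{equation}
In particular $K$ is finite, because $d_k\to0$. We study the two errors
$$
E_\mu(\delta)=\sup\|x^\dag-x_K^\delta\|,\qquad
E^*_\mu(\delta)=\sup\,\inf_{k\ge1}\|x^\dag-x_k^\delta\|,
$$
where the suprema run over $x^\dag\in M_{\mu,\rho}(A)$ and $\|Ax^\dag-f_\delta\|\le\delta$.
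A lower bound for $E_\mu^*$ applies to every stopping rule. All our upper bounds for $E_\mu^*$ are
realized by an a priori index, which depends on $A$ but not on $x^\dag$ or $f_\delta$.

We say that the discrepancy principle gives a \emph{regularization method for $A$} if
$\sup_{f_\delta}\|x^\dag-x_K^\delta\|\to0$ as $\delta\to0$, for every $x^\dag\perp\ker A$.

Both errors are controlled by the following nonincreasing functions of the real variable $L\ge1$:
$$
\Phi_t(L)=\sup_{\|v\|\le1}\ \min_{1\le k\le L}\big\||A|^tr_k(A^*A)v\big\|,\qquad
\Psi_t(L)=\min_{1\le k\le L}\ \sup_j\sigma_j^t|r_k(\sigma_j^2)| .
$$
By \eqref{qual} we have $\Phi_t(L)\le\Psi_t(L)\lesssim L^{-\min(t,\mu_0)}$. Put
$c_0=\max\{1,(2\kappa)^{1/\mu_0}\}$.

\begin{lemma}\label{lem-error}
{\rm(a)} We have $E_\mu^*(\delta)\le\rho\Psi_\mu(L)+2\kappa_0L\delta$. If
$\rho\Psi_{\mu+1}(L)\le(\tau-\kappa_0)\delta$, then
$E_\mu(\delta)\lesssim\delta^{\frac\mu{\mu+1}}+L\delta$.

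{\rm(b)} Let $\sigma_j\ge c_0/L$. If $\rho\Phi_{\mu+1}(L)>(\tau+\kappa_0)\delta$, then
$E_\mu(\delta)\ge\delta/(4\sigma_j)$. If $\rho\Phi_\mu(L)>(2+\kappa_0)\delta/\sigma_j$, then
$E_\mu^*(\delta)\ge\delta/(4\sigma_j)$.
\end{lemma}

{\bf Proof.}
(a) The first claim is \eqref{basic} at the index that realizes $\Psi_\mu(L)$. Under the hypothesis
of the second claim, \eqref{basic} gives $K\le L$ and $d_K\le(\tau+\kappa_0)\delta$. It remains to
use the interpolation inequality
$\|r_K(A^*A)x^\dag\|\le d_K^{\mu/(\mu+1)}(\kappa_0\rho)^{1/(\mu+1)}$.

(b) If $\rho\sigma_j^{\mu+1}\ge\delta/2$, take $x^\dag=\frac\delta{2\sigma_j}v_j\in M_{\mu,\rho}(A)$
and $f_\delta=0$. All iterates vanish, and both claims follow. So let
$\rho\sigma_j^{\mu+1}<\delta/2$. For any $x^\dag$ and the data $f_\delta=Ax^\dag+\delta u_j$ we have
\begin{equation}\label{split}
x_k^\delta-x^\dag=\frac\delta{\sigma_j}\big(1-r_k(\sigma_j^2)\big)v_j-r_k(A^*A)x^\dag .
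\end{equation}
For $k>L$, \eqref{qual} gives $|r_k(\sigma_j^2)|\le\frac12$, and therefore
\begin{equation}\label{late}
(x_k^\delta-x^\dag,v_j)\ge\frac\delta{2\sigma_j}-\frac12|(x^\dag,v_j)|\qquad(k>L).
\end{equation}
For $x^\dag\in M_{\mu,\rho}(A)$ the right-hand side is at least $\delta/(4\sigma_j)$.
Under the first hypothesis, some such $x^\dag$ has $d_k>(\tau+\kappa_0)\delta$ for all $k\le L$, so
that $K>L$. Under the second, some such $x^\dag$ has
$\|r_k(A^*A)x^\dag\|>(2+\kappa_0)\delta/\sigma_j$ for all $k\le L$. By \eqref{split}, the error at
these indices then exceeds $\delta/\sigma_j$. \qed

\begin{corollary}\label{cor-rates}
Let $\varphi(L)=L^{-p}(\ln L)^{-q}$ with $p>0$ and $q\ge0$, and put
$$
R(\delta)=\delta^{1-\frac1p}\big(\ln\tfrac1\delta\big)^{-\frac qp},\qquad
R^*(\delta)=\delta^{\frac p{p+1}}\big(\ln\tfrac1\delta\big)^{-\frac q{p+1}} .
$$
{\rm(a)} $\Psi_{\mu+1}\lesssim\varphi$ implies $E_\mu\lesssim\delta^{\frac\mu{\mu+1}}+R$, and
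$\Psi_\mu\lesssim\varphi$ implies $E^*_\mu\lesssim R^*$.

\noindent
{\rm(b)} $\Phi_{\mu+1}\gtrsim\varphi$ implies $E_\mu\gtrsim R$, and $\Phi_\mu\gtrsim\varphi$ implies
$E_\mu^*\gtrsim R^*$, along a sequence $\delta\to0$. If $\inf_j\sigma_{j+1}/\sigma_j>0$, these lower
bounds hold for all small $\delta$.
\end{corollary}

{\bf Proof.}
Define $L=L(\delta)$ by $\varphi(L)=c\delta$ in the case of $E_\mu$, and by $\varphi(L)=cL\delta$ in
the case of $E_\mu^*$. Then $L\delta\asymp R(\delta)$ and $L\delta\asymp R^*(\delta)$, respectively.
For (a), apply Lemma \ref{lem-error}(a) with a small constant $c$. For (b), apply Lemma
\ref{lem-error}(b) with a large $c$ and the smallest $\sigma_j\ge c_0/L$. As $L(\delta)$ is continuous
and unbounded, $\sigma_j=c_0/L$ along a sequence $\delta\to0$. If the ratios $\sigma_{j+1}/\sigma_j$
are bounded below, then $\sigma_j\asymp1/L$ for all small $\delta$. \qed

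\medskip
For $p=\mu_0$ and $q=0$, part (a) gives the known bounds \eqref{classical}. The next lemma shows how
the behaviour at finitely many singular values affects the error.

\begin{lemma}\label{lem-dip}
{\rm(a)} Suppose that for all $J\in\Nn$ and $\varepsilon>0$, every interval $[L,2L]$ with
sufficiently large $L\in\Nn$ contains an index $k$ such that
\begin{equation}\label{dip}
|r_k(\sigma_j^2)|\le\varepsilon k^{-\mu_0}\qquad(1\le j\le J).
\end{equation}
Then
\begin{equation}\label{littleo}
E_\mu(\delta)=o\big(\delta^{1-\frac1{\mu_0}}\big)\ \text{ for }\mu>\mu_0-1,\qquad
E^*_\mu(\delta)=o\big(\delta^{\frac{\mu_0}{\mu_0+1}}\big)\ \text{ for }\mu>\mu_0 .
\end{equation}
If moreover $\mu_0=1$, the discrepancy principle gives a regularization method for $A$.

{\rm(b)} If $\max_{j\le J}|r_k(\sigma_j^2)|\gtrsim1/k$ for some $J$ and all large $k$, the
discrepancy principle does not give a regularization method for $A$.
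\end{lemma}

{\bf Proof.}
(a) For $s>0$, \eqref{dip} and \eqref{qual} give
$\Psi_{\mu_0+s}(2L)\le L^{-\mu_0}\max\{\varepsilon,\kappa\sigma_{J+1}^s\}$. Hence
$\Psi_{\mu_0+s}(L)=o(L^{-\mu_0})$. We obtain \eqref{littleo} from Lemma \ref{lem-error}(a) with
$L=c\delta^{-1/\mu_0}$ and $L=c\delta^{-1/(\mu_0+1)}$, where $c>0$ is arbitrarily small.

Now let $\mu_0=1$ and $x^\dag\perp\ker A$. Let $Q_J$ be the spectral projector of $|A|$ for the set
$\{\sigma_j:j>J\}$, so that $Q_Jx^\dag\to0$. At an index with \eqref{dip} we have
$kd_k\le\varepsilon\|x^\dag\|+\kappa\|Q_Jx^\dag\|$. Thus $\min_{k\le L}d_k=o(1/L)$, and by
\eqref{basic} $K\delta\to0$ uniformly in $f_\delta$. Furthermore, for every $J$,
$$
\|r_K(A^*A)x^\dag\|\le\frac{d_K}{\sigma_J}+\kappa_0\|Q_Jx^\dag\|
\le\frac{(\tau+\kappa_0)\delta}{\sigma_J}+\kappa_0\|Q_Jx^\dag\| .
$$
Convergence now follows from \eqref{basic}.

(b) Take $x^\dag=\sum_j2^{-j}v_j$. Each $r_k$ has finitely many zeros, so $d_k>0$. Together with the
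hypothesis, this gives $d_k\ge c/k$ for all $k\ge1$, with some $c>0$. For $j\in\Nn$ put
$$
L=\frac{c_0}{\sigma_j},\qquad\delta=\frac c{2(\tau+\kappa_0)L},\qquad f_\delta=Ax^\dag+\delta u_j .
$$
Then $K>L$. By \eqref{late}, which holds for any $x^\dag$, the error is at least
$c/(4c_0(\tau+\kappa_0))-2^{-j-1}$. This does not tend to zero as $j\to\infty$. \qed

\medskip
For the $\nu$-methods, the estimation of $\Phi_t$ and $\Psi_t$ reduces to a problem about cosines.

\begin{lemma}\label{lem-cos}
Consider a $\nu$-method and let $s>0$.

{\rm(a)} Let $1/k\le\varsigma\le1$, and suppose that
$\sigma_j^s|\cos(\pi(k+\nu)a_j)|\le\varsigma^s$ whenever $\sigma_j>\varsigma$. Then
$\Psi_{\mu_0+s}(k)\lesssim k^{-\mu_0}(\varsigma^s+k^{-1})$, uniformly in $\varsigma$. For
$\nu=\frac12$ the term $k^{-1}$ can be omitted.

{\rm(b)} For all large dyadic $L$, let $I_L\subset\Nn$ be finite and nonempty. Let
$\varsigma_L,\eta_L>0$ be nonincreasing in $L$, with $L\varsigma_L\eta_L\to\infty$. Suppose that
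$\sigma_j\ge\varsigma_L$ for $j\in I_L$ and that
\begin{equation}\label{meancos}
\frac1{\#I_L}\sum_{j\in I_L}\cos^2(\pi(k+\nu)a_j)\ge\eta_L^2\qquad(L\le k<2L).
\end{equation}
Then $\Phi_{\mu_0+s}(L)\gtrsim L^{-\mu_0}\varsigma_L^s\eta_L$ for dyadic $L$.
\end{lemma}

{\bf Proof.}
Put $t=\mu_0+s$.

(a) For $\sigma_j\le\varsigma$, \eqref{qual} gives
$\sigma_j^t|r_k(\sigma_j^2)|\le\kappa k^{-\mu_0}\varsigma^s$. For $\sigma_j>\varsigma$ we use
\eqref{asymp} and the inequality $\sigma_j^{s-1}/k\le\max\{k^{-1},\varsigma^s\}$.

(b) For $j\in I_M$ and $k\ge M$, the remainder in \eqref{asymp} is
$O(1/(M\varsigma_M))=o(\eta_M)$. By the triangle inequality there is thus a dyadic $L_0$ such that
for all dyadic $M\ge L_0$
$$
\Big(\frac1{\#I_M}\sum_{j\in I_M}\sigma_j^{2t}r_k(\sigma_j^2)^2\Big)^{1/2}
\gtrsim M^{-\mu_0}\varsigma_M^s\eta_M\qquad(M\le k<2M).
$$
For dyadic $L\ge L_0$ put $v=\sum_jw_j^{1/2}v_j$, where
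$$
w_j=2^{-j}+\sum_{\substack{L_0\le M\le L\\ M\text{ dyadic}}}\Big(\frac ML\Big)^{2\mu_0}
\frac{\mathbf 1_{I_M}(j)}{\#I_M} .
$$
The norm of $v$ is bounded independently of $L$. If $M\le k<2M$ for one of these $M$, then
$$
\big\||A|^tr_k(A^*A)v\big\|\gtrsim L^{-\mu_0}\varsigma_M^s\eta_M\ge L^{-\mu_0}\varsigma_L^s\eta_L .
$$
For the finitely many $k<L_0$, the terms $2^{-j}$ give a positive lower bound independent of $L$.
\qed

\medskip
Since $\Phi_t$ and $\Psi_t$ are monotone, the hypotheses of Corollary \ref{cor-rates} need only be
checked along a sequence $L\to\infty$ with bounded ratios. We use this without further mention.

\section{Convergence rates beyond the range of order optimality}\label{sec-main}

We now prove the main results. We begin with general semiiterative methods and then turn to the
$\nu$-methods, for which \eqref{asymp} also yields lower bounds.

\subsection{General semiiterative methods}

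\begin{theorem}\label{thm-general}
Let the semiiterative method satisfy \eqref{qual} and \eqref{nevai}. If $1,a_1,a_2,\dots$ are
linearly independent over $\Qq$, then \eqref{littleo} holds, and for $\mu_0=1$ the discrepancy
principle gives a regularization method for $A$. For arbitrary $A$, the operator $\omega A$ has this
independence property for all but countably many $\omega\in(0,1)$.
\end{theorem}

{\bf Proof.}
We verify the hypothesis of Lemma \ref{lem-dip}(a). Suppose that it fails for some $J$ and
$\varepsilon$ and for integers $L_m\to\infty$. Put $\theta_j=\pi(1-a_j)$. Then
$\cos\theta_j=1-2\sigma_j^2$, and $0<\theta_j<\pi$ because $a_j$ is irrational. By \eqref{recursion},
the numbers $y_{j,k}=2^kp_k(\cos\theta_j)$ satisfy
$$
y_{j,k+1}=2(\cos\theta_j-\alpha_k)y_{j,k}-4\beta_ky_{j,k-1}.
$$
Two consecutive terms never vanish together. After passing to a subsequence, we may therefore assume
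that the vectors $(y_{j,L_m},y_{j,L_m+1})$, divided by their lengths $\ell_{j,m}$, converge for each
$j\le J$. By \eqref{nevai} and induction on $i$, the limits
$$
z_j(i)=\lim_{m\to\infty}y_{j,L_m+i}/\ell_{j,m},\qquad i\ge0,
$$
exist and form a nonzero solution of $z(i+1)=2\cos\theta_j\,z(i)-z(i-1)$. Hence
$z_j(i)=C_j\sin(i\theta_j+\phi_j)$ with $C_j\ne0$.

By Kronecker's theorem, the vectors $(i\theta_1,\dots,i\theta_J)$, $i\ge0$, are dense modulo $\pi$.
Choose $i$ so that all $i\theta_j+\phi_j$ are close to $\pi\Zz$. Since $\sin\theta_j\neq0$, for any
given $\varepsilon'>0$ we can achieve
$$
|z_j(i)|<\varepsilon'|z_j(i+1)|\qquad(1\le j\le J).
$$
For large $m$, the index $k=L_m+i$ lies in $[L_m,2L_m]$ and satisfies
$|y_{j,k}|\le\varepsilon'|y_{j,k+1}|$. Moreover $p_{k+1}(1)\le(1-\alpha_k)p_k(1)\le2p_k(1)$. Therefore
$$
|r_k(\sigma_j^2)|\le4\varepsilon'|r_{k+1}(\sigma_j^2)|
\le4\varepsilon'\kappa\sigma_J^{-\mu_0}k^{-\mu_0}\qquad(1\le j\le J).
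$$
For small $\varepsilon'$ this is \eqref{dip}, a contradiction.

For the last claim, write $a(\omega\sigma)=1-\sum_{l\ge0}\gamma_l\sigma^{2l+1}\omega^{2l+1}$, where all
$\gamma_l>0$. If $\sum_{j\le J}n_ja(\omega\sigma_j)$, with real $n_j$, is constant in $\omega$, then
$\sum_jn_j\sigma_j^{2l+1}=0$ for all $l$. This Vandermonde system forces $n_j=0$. Thus
\begin{equation}\label{indep}
1,\ a(\omega\sigma_1),\dots,a(\omega\sigma_J)\ \text{ are linearly independent analytic functions of }
\omega\in(0,1).
\end{equation}
Each of their countably many nontrivial integer combinations has only countably many zeros. \qed

\subsection{A resonance criterion for the $\nu$-methods}

From now on we consider a $\nu$-method, so that $\mu_0=2\nu$, $\kappa_0=1$ and $\tau>1$. We call $A$
\emph{$\nu$-resonant} if there are finitely many integers $n_1,\dots,n_J$ such that
\begin{equation}\label{resonance}
\sum_{j=1}^Jn_ja_j\in\Zz\qquad\text{and}\qquad\sum_{j=1}^Jn_j\big(\nu a_j-\tfrac12\big)\notin\Zz .
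\end{equation}
We use Kronecker's theorem in its general form \cite[Chapter III]{Cas}. For real $a_j,y_j$, the
inequalities $\di{ka_j+y_j}<\varepsilon$, $j\le J$, have a common solution $k\in\Zz$ for every
$\varepsilon>0$ if and only if $\sum n_jy_j\in\Zz$ for all integers $n_j$ with $\sum n_ja_j\in\Zz$.

\begin{theorem}\label{thm-resonance}
If $A$ is not $\nu$-resonant, then \eqref{littleo} holds. If $A$ is $\nu$-resonant, then
$$
E_\mu(\delta)\asymp\delta^{1-\frac1{\mu_0}}\ \text{ for }\mu>\mu_0-1,\qquad
E^*_\mu(\delta)\asymp\delta^{\frac{\mu_0}{\mu_0+1}}\ \text{ for }\mu>\mu_0,
$$
each along a sequence $\delta\to0$, and for all small $\delta$ if $\inf_j\sigma_{j+1}/\sigma_j>0$.
\end{theorem}

{\bf Proof.}
Let $A$ be not resonant, and fix $J$ and $\varepsilon$. By Kronecker's theorem, some $k_0\in\Zz$
satisfies $\di{(k_0+\nu)a_j-\frac12}<\varepsilon$ for $j\le J$. The set
$B=\{h\in\Zz:\max_{j\le J}\di{ha_j}<\varepsilon\}$ has bounded gaps, since by compactness of the torus
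finitely many of its translates cover $\Zz$. So every interval $[L,2L]$ with large $L$ contains a
point $k$ of $k_0+B$. At this point $|\cos(\pi(k+\nu)a_j)|\le2\pi\varepsilon$ for $j\le J$. By
\eqref{asymp}, the hypothesis of Lemma \ref{lem-dip}(a) holds.

Now assume \eqref{resonance}. For every $k\in\Nn$,
$$
\sum_{j\le J}|n_j|\,\di{(k+\nu)a_j-\tfrac12}\ \ge\
\Big\langle\sum_{j\le J}n_j\big(\nu a_j-\tfrac12\big)\Big\rangle>0 .
$$
By \eqref{cosdist}, it follows that
\begin{equation}\label{nodip}
\inf_k\ \max_{j\le J}|\cos(\pi(k+\nu)a_j)|>0 .
\end{equation}
Lemma \ref{lem-cos}(b), with $I_L=\{1,\dots,J\}$ and constant $\varsigma_L,\eta_L$, gives
$\Phi_t(L)\gtrsim L^{-\mu_0}$ for $t>\mu_0$. Corollary \ref{cor-rates} completes the proof. \qed

\begin{corollary}\label{cor-cheb}
The Chebyshev method with the discrepancy principle is a regularization method for $A$ if and only
if no finite integer combination of the angles $\arcsin\sigma_j$ is an odd multiple of $\pi/2$.
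\end{corollary}

{\bf Proof.}
For $\nu=\frac12$, condition \eqref{resonance} says that
$\sum n_j(1-a_j)=\frac2\pi\sum n_j\arcsin\sigma_j$ is an odd integer. If this never happens, the
preceding proof shows that Lemma \ref{lem-dip}(a) applies. Otherwise \eqref{nodip} and \eqref{asymp}
show that Lemma \ref{lem-dip}(b) applies. \qed

\begin{remark}
For every $A$ and $\nu$, the countable set of $\omega\in(0,1)$ for which $\omega A$ is $\nu$-resonant
is dense. Indeed, \eqref{resonance} holds if $a(\omega\sigma_1)=m/n$ with $n$ odd and
$\nu m\notin\Zz+\frac12$. The last condition is met by all $m\in\Nn$ if $\nu$ is irrational, and by all
multiples of the denominator of $\nu$ otherwise.
\end{remark}

\subsection{Almost every scaling of an operator}

Next we show that the gain in \eqref{littleo} is typically smaller than any power of $\delta$. We need
the following case of the theorem of D.~Y. Kleinbock and G.~A. Margulis \cite{KM}. Let
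$1,F_1,\dots,F_J$ be real analytic and linearly independent on an interval. Then for almost every
$\omega$ and every $\eta>1/J$, only finitely many $h\in\Nn$ satisfy
$\max_j\di{hF_j(\omega)}\le h^{-\eta}$. To pass from this homogeneous problem to ours, we adapt the
transference argument of V. Beresnevich and S. Velani \cite{BV}.

\begin{theorem}\label{thm-scaling}
Let $A$ and $\nu>0$ be given. For almost every $\omega\in(0,1)$, the errors for the operator $\omega A$
satisfy \eqref{littleo}, but for every $\varepsilon>0$
$$
E_\mu(\delta)\ne O\big(\delta^{1-\frac1{\mu_0}+\varepsilon}\big)\ \text{ for }\mu>\mu_0-1,\qquad
E^*_\mu(\delta)\ne O\big(\delta^{\frac{\mu_0}{\mu_0+1}+\varepsilon}\big)\ \text{ for }\mu>\mu_0 .
$$
If $\nu<\frac12$, then for almost every $\omega$ the discrepancy principle does not give a
regularization method for $\omega A$.
\end{theorem}

{\bf Proof.}
The first assertion is contained in Theorem \ref{thm-general}. Fix $J\ge2$, numbers
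$1/J<\eta'<\eta<1$ and a compact interval $W\subset(0,1)$. Put $F_j(\omega)=a(\omega\sigma_j)$. On $W$,
the derivatives $|F_j'|$, $j\le J$, are bounded above and below by positive constants. For dyadic $L$,
$L\le k<2L$ and $m\in\Zz$, let $S_{k,m}$ be the set of $\omega\in W$ with
$$
|(k+\nu)F_1(\omega)-\tfrac12-m|<L^{-\eta}\quad\text{and}\quad
\max_{j\le J}\di{(k+\nu)F_j(\omega)-\tfrac12}<L^{-\eta}.
$$
Its diameter is $O(L^{-1-\eta})$. We claim that almost every $\omega$ belongs to such a set for only
finitely many $L$.

Call a nonempty $S_{k,m}$ isolated if it has distance at least $L^{-1-\eta'}$ from all nonempty
$S_{k',m'}$ with $(k',m')\neq(k,m)$ and the same $L$. There are at most $1+L^{1+\eta'}$ isolated sets,
so their union has measure $O(L^{\eta'-\eta})$. This is summable over dyadic $L$. By the
Borel--Cantelli lemma, almost every $\omega$ lies in an isolated set for only finitely many $L$.

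Suppose that $\omega\in S_{k,m}$ and that this set is not isolated. Then $\omega$ has distance
$O(L^{-1-\eta'})$ from some other $S_{k',m'}$. Hence
$$
|(k'+\nu)F_1(\omega)-\tfrac12-m'|\lesssim L^{-\eta'},\qquad
\max_{j\le J}\di{(k'+\nu)F_j(\omega)-\tfrac12}\lesssim L^{-\eta'} .
$$
For large $L$, the equality $k'=k$ would force $m'=m$. Thus $h=|k-k'|$ satisfies $1\le h<L$, and
subtraction gives
$$
\max_{j\le J}\di{hF_j(\omega)}\le CL^{-\eta'}\le Ch^{-\eta'} .
$$
If this happens for infinitely many $L$, then infinitely many $h$ satisfy
$\max_j\di{hF_j(\omega)}\le Ch^{-\eta'}$. (If one $h$ occurs infinitely often, all $hF_j(\omega)$ are
integers and we take its multiples.) By \eqref{indep} and the theorem of Kleinbock and Margulis, such
$\omega$ form a null set. This proves the claim.

By \eqref{cosdist}, for almost every $\omega\in W$ and all large dyadic $L$ we now have
$$
\max_{j\le J}|\cos(\pi(k+\nu)F_j(\omega))|\ge2L^{-\eta}\qquad(L\le k<2L).
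$$
Since $\eta<1$, Lemma \ref{lem-cos}(b) gives $\Phi_t(L)\gtrsim L^{-\mu_0-\eta}$ for $\omega A$ and all
$t>\mu_0$. Likewise, \eqref{asymp} gives
$\max_{j\le J}|r_k(\omega^2\sigma_j^2)|\gtrsim k^{-\mu_0-\eta}$. Let $\eta$ tend to zero along a
sequence, with $J>1/\eta$, and exhaust $(0,1)$ by countably many intervals $W$. The lower bounds
follow from Corollary \ref{cor-rates}(b). For $\mu_0<1$, the last assertion follows from Lemma
\ref{lem-dip}(b) with $\eta\le1-\mu_0$. \qed

\subsection{Exact orders for singular values of power type}

Fix $r>0$ and consider operators whose distinct singular values are
\begin{equation}\label{box}
\sigma_j=(j+\zeta_j)^{-r},\qquad0\le\zeta_j<1 .
\end{equation}
Then $\inf_j\sigma_{j+1}/\sigma_j>0$, and $a_j=\psi(j+\zeta_j)$ with $\psi(x)=a(x^{-r})$. The derivative
$$
\psi'(x)=\tfrac{2r}\pi\,x^{-r-1}(1-x^{-2r})^{-1/2}
$$
decreases on $(1,\infty)$. It is at least $\frac{2r}\pi x^{-r-1}$, and it is of this order for
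$x\ge2$. We shall use the first derivative test \cite[Lemma 4.2]{Tit}: if $F'$ is monotone and
$|F'|\ge m>0$ on an interval, then the integral of $e^{2\pi iF}$ over this interval is $O(1/m)$.

If $A$ is resonant, Theorem \ref{thm-resonance} gives the exact order. The next two theorems describe
the typical case and the best case.

\begin{theorem}\label{thm-random}
Let $\nu>0$, and let the $\zeta_j$ in \eqref{box} be independent and uniformly distributed in $[0,1)$.
Then almost surely
\begin{align*}
E_\mu(\delta)&\asymp\delta^{1-\frac1{\mu_0}}\Big(\ln\frac1\delta\Big)^{-\frac{r(\mu+1-\mu_0)}{\mu_0}}
&&\text{for all }\mu>\mu_0-1,\\
E^*_\mu(\delta)&\asymp\delta^{\frac{\mu_0}{\mu_0+1}}\Big(\ln\frac1\delta\Big)^{-\frac{r(\mu-\mu_0)}{\mu_0+1}}
&&\text{for all }\mu>\mu_0 .
\end{align*}
\end{theorem}

{\bf Proof.}
By Corollary \ref{cor-rates}, it suffices to show that almost surely, for all $s>0$,
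\begin{equation}\label{goal}
\Psi_{\mu_0+s}(L)\lesssim L^{-\mu_0}(\ln L)^{-rs}\lesssim\Phi_{\mu_0+s}(L).
\end{equation}
Let $L$ be large and dyadic, and let $k,k'$ range over the integers in $[L,2L)$. The first derivative
test gives
\begin{equation}\label{char}
|\Ee\,e^{2\pi iya_j}|\le C_r\,j^{r+1}/|y|\qquad(y\ne0).
\end{equation}

\emph{The lower bound.} Put $J=\lceil16\ln L\rceil$. By \eqref{char},
$\Ee\cos^2(\pi(k+\nu)a_j)\ge\frac38$ for $j\le J$. By Hoeffding's inequality, the mean of these $J$
independent variables with values in $[0,1]$ is below $\frac18$ with probability at most
$e^{-J/8}\le L^{-2}$. The sum of these probabilities over all $k$ and all dyadic $L$ is finite. So
almost surely \eqref{meancos} holds for all large dyadic $L$, with $I_L=\{1,\dots,J\}$ and
$\eta_L^2=\frac18$. Lemma \ref{lem-cos}(b) with $\varsigma_L=(J+1)^{-r}$ gives the second inequality
in \eqref{goal}.

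\emph{The upper bound.} Fix $S\in\Nn$. This time put
$$
J=\Big\lfloor\frac{\ln L}{16\ln(4e^{rS})}\Big\rfloor,\qquad
\varepsilon_j=\frac14\Big(\frac jJ\Big)^{rS}\ \ (j\le J),\qquad H=\lceil L^{1/8}\rceil .
$$
Since $J^J/J!\le e^J$, we have $\prod_{j\le J}\varepsilon_j^{-1}\le L^{1/16}$. We use the second moment
method to find an index $k$ with
\begin{equation}\label{target}
\di{(k+\nu)a_j-\tfrac12}<\varepsilon_j\qquad(1\le j\le J).
\end{equation}
The periodic function $\chi_j(y)=\varepsilon_j^{-1}\max\{0,1-\di y/\varepsilon_j\}$ has the Fourier
coefficients $\hat\chi_j(0)=1$ and
$\hat\chi_j(n)=\big(\frac{\sin\pi n\varepsilon_j}{\pi n\varepsilon_j}\big)^2\ge0$. Hence
\begin{equation}\label{fourier}
\sum_{n\in\Zz}\hat\chi_j(n)=\varepsilon_j^{-1}\le4J^{rS},\qquad
\sum_{|n|>H}\hat\chi_j(n)\lesssim J^{2rS}/H .
\end{equation}
Put
$$
Y_{j,k}=\chi_j\big((k+\nu)a_j-\tfrac12\big),\qquad Y_k=\prod_{j\le J}Y_{j,k},\qquad Y=\sum_kY_k .
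$$
Then $0\le Y_k\le L^{1/16}$, and $Y>0$ if and only if \eqref{target} holds for some $k$. By
\eqref{char} and \eqref{fourier}, $\Ee Y_{j,k}=1+O(J^{rS+r+1}/L)$. Independence in $j$ gives
$\Ee Y=L(1+O(L^{-1/9}))$.

Call a pair $(k,k')$ good if $|n(k+\nu)+n'(k'+\nu)|\ge H$ for all integers $n,n'$ with
$|n|,|n'|\le H$ and $(n,n')\ne(0,0)$. For a good pair, expand $Y_{j,k}Y_{j,k'}$ in a double Fourier
series. The constant term is $1$. We estimate the other terms with $|n|,|n'|\le H$ by \eqref{char}, and
the remaining ones by \eqref{fourier}. This gives
$$
\Ee\,Y_{j,k}Y_{j,k'}=1+O\big((J^{2rS+r+1}+J^{3rS})/H\big),\qquad\text{so}\qquad
\Ee\,Y_kY_{k'}=1+O(L^{-1/9}).
$$
For a fixed $(n,n')\neq(0,0)$, the defining inequality fails for at most $(2H+1)L$ pairs. Thus at most
$(2H+1)^3L\lesssim L^{11/8}$ pairs are not good, and each contributes at most $L^{1/8}$ to $\Ee Y^2$.
Consequently $\Ee Y^2\le L^2(1+O(L^{-1/9}))$. By Chebyshev's inequality, the event $Y=0$ has
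probability $O(L^{-1/9})$.

This is summable over dyadic $L$. So almost surely, for every $S$ and all large dyadic $L$, some
$k\in[L,2L)$ satisfies \eqref{target}. For $0<s\le S$ and $j\le J$, \eqref{cosdist} then gives
$$
\sigma_j^s|\cos(\pi(k+\nu)a_j)|\le j^{-rs}\pi\varepsilon_j\le J^{-rs}.
$$
Lemma \ref{lem-cos}(a) with $\varsigma=J^{-r}$ yields the first inequality in \eqref{goal}. \qed

\medskip
If $\nu$ is rational with denominator $w$, we put
$$
N_l=(1+\nu)(2w+1)^l,\qquad k_l=N_l-\nu\qquad(l\ge0).
$$
Since $(2w+1)^l\equiv1\pmod w$, each $k_l$ is a positive integer. Since $2w+1$ is odd,
\begin{equation}\label{nested}
N_ma_j\in\Zz+\tfrac12\quad\Longrightarrow\quad\cos(\pi(k_l+\nu)a_j)=0\ \text{ for all }l\ge m .
\end{equation}

\begin{theorem}\label{thm-best}
Put $p(t)=\frac{\mu_0+rt}{r+1}$.

{\rm(a)} Every operator with \eqref{box} satisfies
$$
E_\mu(\delta)\gtrsim\delta^{1-\frac1{p(\mu+1)}}\ \text{ for }\mu>\mu_0-1,\qquad
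E^*_\mu(\delta)\gtrsim\delta^{\frac{p(\mu)}{p(\mu)+1}}\ \text{ for }\mu>\mu_0 .
$$
In particular, order optimality fails in these ranges.

{\rm(b)} Let $\nu$ be rational. There is a sequence $(\zeta_j)$ for which the first bound in {\rm(a)}
is the exact order for $\mu_0-1<\mu\le\mu_0+\frac1r$, and the second is the exact order for
$\mu_0<\mu\le\mu_0+1+\frac1r$.

{\rm(c)} Let $\nu$ be rational, and instead of \eqref{box} let
$\sigma_j=\sin\frac{\pi(2\nu+1)}{4N_j}$. Then $E_\mu(\delta)\lesssim\delta^{\frac\mu{\mu+1}}$ for
$\mu\le\mu_0$, and $E^*_\mu(\delta)\lesssim\delta^{\frac\mu{\mu+1}}$ for $\mu\le\mu_0+1$. If
$\nu=\frac12$, both bounds hold for all $\mu>0$.
\end{theorem}

{\bf Proof.}
(a) For a constant $B\ge1$, put $J=\lceil(BL)^{1/(r+1)}\rceil$ and $I_L=\{J,\dots,2J-1\}$. For
$L\le k<2L$ and large $L$, the function $F=(k+\nu)\psi$ has a monotone derivative of order $1/B$ on
$[J,2J]$, with constants independent of $B$. Comparing the sum with an integral and using the first
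derivative test, we get
$$
\frac1J\sum_{j\in I_L}\cos\big(2\pi F(j+\zeta_j)\big)
=\frac1J\int_J^{2J}\cos(2\pi F(x))\,dx+O\Big(\frac1B\Big)=O\Big(\frac BJ+\frac1B\Big).
$$
Fix a large $B$. Then \eqref{meancos} holds with $\eta_L=\frac12$ for all large $L$. Lemma
\ref{lem-cos}(b) with $\varsigma_L=(2J)^{-r}$ gives $\Phi_t(L)\gtrsim L^{-p(t)}$ for $t>\mu_0$. Now apply
Corollary \ref{cor-rates}(b), and note that $p(t)<t$.

(b) The interval $(\psi(j),\psi(j+1))$ has length at least $cj^{-r-1}$, with $c=c(r)>0$. Let $m(j)$ be
the least $m\ge0$ with $cN_m>j^{r+1}$. Then the interval contains a point $a_j$ with
$N_{m(j)}a_j\in\Zz+\frac12$, and this point determines $\zeta_j$. By \eqref{nested}, the cosines at
$k=k_l$ vanish for all $j$ with $j^{r+1}<cN_l$. Lemma \ref{lem-cos}(a) with
$\varsigma=(cN_l)^{-r/(r+1)}$ gives
$$
\Psi_{\mu_0+s}(k_l)\lesssim k_l^{-\mu_0}\big(k_l^{-\frac{rs}{r+1}}+k_l^{-1}\big).
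$$
Hence $\Psi_t(L)\lesssim L^{-p(t)}$ for $\mu_0<t\le\mu_0+1+\frac1r$, and Corollary \ref{cor-rates}(a)
applies.

(c) Here $N_ja_j=k_j-\frac12$. By \eqref{nested}, the cosines at $k=k_l$ vanish for $j\le l$. We apply
Lemma \ref{lem-cos}(a) with $\varsigma=\max\{\sigma_{l+1},1/k_l\}\asymp1/k_l$. Together with
\eqref{qual}, this gives $\Psi_t(L)\lesssim L^{-t}$ for $0<t\le\mu_0+1$, and for all $t>0$ if
$\nu=\frac12$. Corollary \ref{cor-rates}(a) completes the proof. \qed

\begin{remark}
Multiplicities are arbitrary in part {\rm(c)}. They can be chosen so that the $j$-th singular value,
counted with multiplicity, is of order $j^{-r}$. Hence the decay rate of the singular values does not
determine the range in which the discrepancy principle is order optimal.
\end{remark}

\subsection{The adaptive hyperbolic cross scheme}

Discretization perturbs the singular values and may destroy integer relations. We show that
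the adaptive scheme of \cite{ES} nevertheless has the rates of the exact operator.

Let $P_m$ be the orthogonal projector onto the span of the first $m$ elements of an orthonormal basis.
The class ${\cal H}^r$ consists of the operators with $\|A\|\le1$ for which $\|(I-P_m)A\|$ and
$\|A(I-P_m)\|$ are at most $m^{-r}$ for all $m$. It contains the diagonal operators with the entries
\eqref{box}. With $\Pi_0=P_1$ and $\Pi_l=P_{2^l}-P_{2^{l-1}}$, put
$$
A_n=\sum_{l+m\le2n}\Pi_lA\Pi_m,\qquad x_{n,k}^\delta=g_k(A_n^*A_n)A_n^*f_\delta .
$$
Given $\gamma>0$, Algorithm 1 of \cite{ES} runs through increasing levels $n$. At each level it runs
through the indices $k\ge1$ with
$$
(1+2^{r+3})\,2^{-2rn}n<\epsilon_k:=\frac{\gamma\delta}{2k\rho}.
$$
It returns the first iterate $x_{n,K}^\delta$ with
$\|A_nx_{n,K}^\delta-P_{2^{2n}}f_\delta\|\le\tau\delta$. For all pairs $(n,k)$ that occur,
\cite[Corollary 1]{ES} gives
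\begin{equation}\label{discr}
\|A^*A-A_n^*A_n\|\le\epsilon_k,\qquad\|A_n^*(A-A_n)\|\le\epsilon_k,\qquad
\|A(I-P_{2^{2n}})\|\le\epsilon_k .
\end{equation}
Since $A^*\in{\cal H}^r$ and $(A^*)_n=A_n^*$, the same bounds hold with $A^*$ in place of $A$.

\begin{theorem}\label{thm-discrete}
Let $\nu\ge\frac12$, $\tau>1$ and $A\in{\cal H}^r$ with $\|A\|<1$. There is $\gamma_0>0$, depending only
on $\nu$, $\tau$ and $\|A\|$, such that for $0<\gamma\le\gamma_0$ the following holds. Every upper or
lower bound that Corollary \ref{cor-rates} or Theorems \ref{thm-general}--\ref{thm-best} give for the
error $E_\mu(\delta)$ of this operator is also valid for the worst-case error of $x_{n,K}^\delta$ on
$M_{\mu,\rho}(A)$.
\end{theorem}

{\bf Proof.}
All these bounds were derived from the statements on $E_\mu$ in Lemma \ref{lem-error}. It therefore
suffices to prove those statements, with other constants, for small $\delta$.

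Put $b=(1-\|A\|^2)^{-1/2}$, $G=AA^*$, $G_n=A_nA_n^*$ and $P=P_{2^{2n}}$. We take $\gamma\le1$ so small that
$\tau_0:=1+2b\gamma\le(1+\tau)/2$. For small $\delta$, \eqref{discr} gives $\|A_n\|\le1$. Since
$f=Ax^\dag=G^{1/2}y$ with $\|y\|\le\rho$, Lemma \ref{lem-lip} yields
\begin{equation}\label{lipf}
\|(r_k(G_n)-r_k(G))f\|\le2kb\epsilon_k\rho=b\gamma\delta .
\end{equation}
We have $Pf_\delta-A_nx_{n,k}^\delta=r_k(G_n)Pf_\delta$ and $\|Pf_\delta-f\|\le(1+\gamma/2)\delta$.
Moreover,
$$
x_{n,k}^\delta-x^\dag=g_k(A_n^*A_n)A_n^*\big[(f_\delta-f)+(A-A_n)x^\dag\big]-r_k(A_n^*A_n)x^\dag .
$$
From \eqref{lipf}, \eqref{gbound}, \eqref{discr} and Lemma \ref{lem-lip} we obtain the following
substitute for \eqref{basic}:
$$
\big|\,\|A_nx_{n,k}^\delta-Pf_\delta\|-d_k\big|\le\tau_0\delta,\qquad
\|x^\dag-x_{n,k}^\delta\|\le\|r_k(A^*A)x^\dag\|+2(1+\gamma)k\delta .
$$
Each index $k$ is admitted at all sufficiently high levels. So the algorithm stops, with
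$d_K\le(\tau+\tau_0)\delta$, and $K\le k$ whenever $d_k\le(\tau-\tau_0)\delta$. This proves the analogue
of Lemma \ref{lem-error}(a).

For part (b) it remains to replace \eqref{late} at $k=K$. Below, $C$ depends only on $\nu$, $\tau$ and
$b$. Since $\mu_0\ge1$, \eqref{qual} gives $d_k\le C\rho/k$. Hence $K\delta\le C\rho$ for
$\delta\le\rho$, and so $K^2\epsilon_K\le C\gamma$. By \eqref{gbound},
$$
\|g_K(G_n)A\|^2=\|g_K(G_n)\,G\,g_K(G_n)\|\le4K^2+4K^4\epsilon_K\le CK^2 .
$$
It follows that $\|g_K(G_n)f_\delta\|\le CK\rho+2K^2\delta\le CK\rho$. Now consider the identity
$$
A(x_{n,K}^\delta-x_K^\delta)=(A-A_n)A_n^*g_K(G_n)f_\delta+\big(r_K(G)-r_K(G_n)\big)f_\delta .
$$
The first term has norm at most $\epsilon_K\cdot CK\rho$, and the second at most
$b\gamma\delta+2K^2\epsilon_K\delta$. Both are bounded by $C\gamma\delta$. Thus
$|(x_{n,K}^\delta-x_K^\delta,v_j)|\le C\gamma\delta/\sigma_j$. If $C\gamma_0\le\frac18$, the proof of
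Lemma \ref{lem-error}(b) gives the lower bound $\delta/(8\sigma_j)$ under the hypothesis
$\rho\Phi_{\mu+1}(L)>(\tau+\tau_0)\delta$. \qed

\section{Examples}

\subsection{The Green operator of the second derivative}

The numerical tests in \cite{ES} use the operator $A$ on $L^2([0,1])$ that maps $x$ to the solution of
$f''=x$, $f(0)=f(1)=0$. It belongs to ${\cal H}^2$ for the sine basis, and $\sigma_j=(\pi j)^{-2}$.

\begin{corollary}\label{cor-green}
For this operator, every $\nu$-method and every $\varepsilon>0$,
\begin{align*}
\delta^{1-\frac1{\mu_0}+\varepsilon}&\lesssim E_\mu(\delta)=o\big(\delta^{1-\frac1{\mu_0}}\big)
&&\text{for }\mu>\mu_0-1,\\
\delta^{\frac{\mu_0}{\mu_0+1}+\varepsilon}&\lesssim E^*_\mu(\delta)=o\big(\delta^{\frac{\mu_0}{\mu_0+1}}\big)
&&\text{for }\mu>\mu_0 .
\end{align*}
The Chebyshev method with the discrepancy principle is a regularization method for $A$, but not for
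$\frac12\pi^2A$ or $\pi^2A$.
\end{corollary}

{\bf Proof.}
We first show that $1,a_1,a_2,\dots$ are independent over $\Qq$. Put
$z_j=e^{i\pi a_j/2}=\sigma_j+\sqrt{\sigma_j^2-1}$. The number $t=\pi^{-2}$ is transcendental, and the
elements $\sigma_j^2-1=j^{-4}t^2-1$ are nonconstant, squarefree and pairwise coprime polynomials in
$t$. So no nonempty product of distinct ones is a square in $\Qq(t)$. Hence, for $m\le J$, the field
$\Qq(t,z_1,\dots,z_J)$ has an automorphism that sends $z_m$ to $z_m^{-1}$ and fixes the other $z_j$. An
integer relation $\sum n_ja_j\in\Zz$ gives $\prod z_j^{4n_j}=1$. Applying the automorphism and dividing,
we get $z_m^{8n_m}=1$. Since $z_m$ is transcendental, $n_m=0$.

Theorem \ref{thm-general} now gives the upper bounds and the regularization property for $A$. The two
rescaled operators have the largest singular values $\sin\frac\pi6$ and $\sin\frac\pi2$, so Corollary
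\ref{cor-cheb} gives the negative statement.

For the lower bounds we use van der Corput's estimate \cite[Theorem 5.13]{Tit}. If $d\ge4$,
$D=2^{d-1}$ and $|F^{(d)}|\asymp\lambda$ on $[J,2J]$, then
$$
\Big|\sum_{J<j\le2J}e^{2\pi iF(j)}\Big|\lesssim
J\lambda^{\frac1{2D-2}}+J^{1-\frac2D}\lambda^{-\frac1{2D-2}} .
$$
Let $L\le k<2L$, $F(x)=(k+\nu)\,a((\pi x)^{-2})$ and $J=\lceil L^{1/(d+1)}\rceil$. The power series of
$a$ shows that $|F^{(d)}(x)|\asymp Lx^{-2-d}$ for large $x$. So we may take $\lambda=1/J$, and the sum
is $o(J)$ uniformly in $k$. Thus \eqref{meancos} holds for large $L$ with $I_L=\{J+1,\dots,2J\}$ and
$\eta_L=\frac12$. Lemma \ref{lem-cos}(b) with $\varsigma_L=(2\pi J)^{-2}$ gives
$\Phi_{\mu_0+s}(L)\gtrsim L^{-\mu_0-2s/(d+1)}$. As $d$ is arbitrary, Corollary \ref{cor-rates}(b)
completes the proof. \qed

\medskip
By Theorem \ref{thm-discrete}, for $\nu\ge\frac12$ and small $\gamma$ the estimates for $E_\mu$ also
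hold for Algorithm 1 of \cite{ES}. For the value $\nu=\frac32$ used there, and any $\mu>2$, its
worst-case error is $o(\delta^{2/3})$ but not $O(\delta^{2/3+\varepsilon})$.

\subsection{Two operators with comparable singular values}

Finally, consider the Chebyshev method with the discrepancy principle for the two spectra
$$
\sigma_j=\sin\frac\pi{3\cdot5^j}\qquad\text{and}\qquad\tilde\sigma_j=\sin\frac\pi{4\cdot5^j} .
$$
For the first, it is order optimal for every $\mu>0$ by Theorem \ref{thm-best}(c), although its
qualification is only $1$. For the second we have $10\arcsin\tilde\sigma_1=\pi/2$, so by Corollary
\ref{cor-cheb} it is not even a regularization method.

\end{document}
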